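\documentclass[12pt]{article}
\usepackage{a4wide}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\eps}{\varepsilon}
\newcommand{\ls}{\leqslant}
\newcommand{\gs}{\geqslant}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{state}{Proposition}
\newtheorem{thm}{Theorem}
\newtheorem{dfn}{Definition}

\begin{document}

\title{On the diameter and separation of clusters guaranteed by the distance
distribution of a compact metric space}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study compact metric probability spaces in which the pairs at distance in
$(r,3r]$ have measure at most $\alpha$, and the $(k+1)$-tuples with all distances
above $3r$ have measure at most $\beta$. We ask how narrow and how far apart $k$
clusters can be while covering almost all of the measure. For each diameter in
$[r,2r]$ and each separation in $[2r,3r]$, the uncovered measure is bounded by
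$\sqrt{2(k+2\nu)\alpha}+\beta^{1/k}$, provided that a combinatorial invariant
$\nu$ of the metric is finite. For $k\gs3$ this is the worst case, within a
factor of $20$, over the subsets of any given nonzero normed space. In $L_p$,
$1\ls p\ls2$, the best diameter is exactly $2^{1/p}r$ and the best separation is
exactly $(3^p-1)^{1/p}r$. In Hilbert space, for diameters at least $\sqrt2\,r$,
the coefficient of $\sqrt\alpha$ has order $\sqrt k$, then $\sqrt{k\log k}$, then
an intermediate order, then $k$, as the separation increases to $2\sqrt2\,r$. The
transition points are found exactly; the intermediate order is only bounded.

\textit{Key words}: clustering, compact metric space, anticlique, induced
matching, roundness, Gaussian concentration.
\end{abstract}

\section{Introduction}

Metric methods of data analysis work best when, apart from a few outliers, the
objects form narrow groups with wide gaps between them \cite{AR,Zag}. It is
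therefore useful to recognize this situation from the distances between a few
randomly chosen objects \cite{ADPR,P1}.

Pushnyakov \cite{P1} gave a criterion of this kind for compact metric probability
spaces. Suppose that a random distance lies in $(r,3r]$ with probability at most
$\alpha$, and that $k+1$ random points are pairwise more than $r$ apart with
probability at most $\beta$. Then some $k$ sets of diameter at most $2r$, at
mutual distance at least $r$, leave uncovered a measure of at most
\begin{equation}\label{eq:old}
(2k+1)\sqrt\alpha+(k(e+1)+1)\beta^{1/(k+1)}.
\end{equation}
In \cite{P2} he showed that a loss of order $\beta^{1/k}$ can occur. He also
replaced the second term by one of size at least $k!\,(k+2)\beta/\gamma$, for
small $\alpha$ and $\beta/\gamma$, when $k$ random points are pairwise more than
$r$ apart with probability at least $\gamma$. In both papers a cluster may be
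twice as wide as the gap around it. Our question is how far the diameter and the
gap can be improved under the same hypotheses, and at what cost in measure.

We show that the answer is governed by the largest size $\nu$ of certain finite
configurations, which we call \textit{obstructions}. When $\nu$ is finite,
\eqref{eq:old} can be replaced by $\sqrt{2(k+2\nu)\alpha}+\beta^{1/k}$
(Theorem~\ref{th:main}). For $k\gs3$ this is sharp up to an absolute factor in
every nonzero normed space, and when $\nu$ is infinite there is no bound tending
to zero (Theorem~\ref{th:sharp}). We then estimate $\nu$. Diameter $2r$ and gap
$2r$ are available in every metric space, with $\nu=0$. In Euclidean spaces,
diameter $\sqrt2\,r$ and gap $2\sqrt2\,r$ are available with a loss that is
independent of the dimension and no larger than \eqref{eq:old}. Thus the ratio of
gap to diameter rises from $1/2$ to $2$, and in Hilbert space neither constant can
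be improved (Theorem~\ref{th:round}). Theorem~\ref{th:hilbert} describes how the
dependence on $k$ changes as the gap widens. Theorem~\ref{th:dim} gives the order
of the loss for diameter $(1+\eps)r$ and gap $(3-\eps)r$ in a fixed dimension.
Theorems~\ref{th:main}--\ref{th:hilbert} are proved with any $R\gs2r$ in place of
$3r$.

Several ingredients come from earlier work. Keeping a ball while discarding a
larger concentric one is standard in clustering with outliers \cite{CKMN}, and
sets of distant points are grown one point at a time in \cite{ADPR,P1}.
Obstructions are induced matchings in the graph of medium distances. That
excluding such matchings forces large cliques in the complementary graph is the
theme of \cite{GHS,Hol}. We also use Enflo's roundness inequality \cite{Enf}. Our
Euclidean examples start from a Lenz-type pair of orthogonal simplices and from
codes with many pairs near the minimum distance; see \cite{KM} for related uses
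of such point sets.

\section{Statement of the problem}

Throughout, $(X,\rho)$ is a compact metric space and $\mu$ is a Borel measure on
it, normalized so that $\mu(X)=1$. Fix an integer $k\gs2$ and numbers $r>0$,
$R\gs2r$. Following \cite{P1}, we call a pair of points an \textit{edge}. It is
\textit{short} if its length is at most $r$, \textit{medium} if its length is in
$(r,R]$, and \textit{long} otherwise. A \textit{$u$-anticlique of order $n$} is an
ordered $n$-tuple whose mutual distances all exceed $u$. Let $T_n(u)$ be the
$\mu^n$-measure of the set of these tuples. Our hypotheses, with
$\alpha,\beta\in[0,1]$, are
\begin{equation}\label{eq:hyp}
\mu^2\{(x,y)\colon r<\rho(x,y)\ls R\}\ls\alpha,\qquad T_{k+1}(R)\ls\beta .
\end{equation}
In \cite{P1}, $R=3r$ and the stronger inequality $T_{k+1}(r)\ls\beta$ is assumed.
The desired diameter $D$ and separation $s$ will always satisfy
\begin{equation}\label{eq:range}
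r\ls D\ls2r,\qquad R-r\ls s\ls R .
\end{equation}

\begin{dfn}
A $(D,s)$-structure of order $k$ is a family of Borel sets $X_1,\dots,X_k$
(clusters, possibly empty) of diameter at most $D$ such that $\rho(x,y)>s$
whenever $x\in X_i$, $y\in X_j$, $i\ne j$. The defect $\delta$ of $\mu$ is the
infimum of $1-\sum_i\mu(X_i)$ over all such structures.
\end{dfn}

Every such family is an $r$-cluster structure in the sense of \cite{P1}, so the
maximal structure considered there has measure at least $1-\delta$. For an
arbitrary metric space $Y$, let $\Delta_Y(\alpha,\beta)$ be the supremum of
$\delta$ over all compact $X\subset Y$ and all $\mu$ satisfying \eqref{eq:hyp}.
We shall estimate $\Delta_Y$ by a quantity that involves no measure.

\begin{dfn}
An obstruction of order $k$ and size $n$ is a family of $n$ disjoint pairs
$\{a_t,b_t\}$ whose points are coloured with at most $k$ colours so that:
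\begin{enumerate}
\item an edge between points of different pairs is short if they have the same
colour, and long otherwise;
\item each pair is either inner (equal colours and $D<\rho(a_t,b_t)\ls2r$) or
outer (different colours and $R-r<\rho(a_t,b_t)\ls s$).
\end{enumerate}
The supremum of the sizes of obstructions of order $k$ in $Y$ is denoted by
$\nu_k(Y)$.
\end{dfn}

Model examples are the diagonals of a cross-polytope, with one colour, and the
lateral edges of a prism over a simplex, with one colour for each base. By
\eqref{eq:range}, the medium edges of an obstruction are exactly its pairs.
Clearly $\nu_k(X)\ls\nu_k(Y)$ for $X\subset Y$, and $\nu_k=0$ in every space when
$D=2r$ and $s=R-r$. In a normed space, distant translates of an obstruction can be
given disjoint sets of colours, so
\begin{equation}\label{eq:copies}
\nu_k\gs\lfloor k/v\rfloor\,\nu_v\gs\frac{k}{2v}\,\nu_v\qquad(1\ls v\ls k).
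\end{equation}

\section{The greedy cluster structure}

In this section and the next, assume that $\nu=\nu_k(X)$ is finite, and put
$N=k+2\nu$. Let
$$
M(x)=\{y\colon r<\rho(x,y)\ls R\},\qquad m(x)=\mu(M(x)),\qquad
f(\eta)=\mu\{x\colon m(x)>\eta\}.
$$
By Fubini's theorem $m$ is a Borel function and
$\int_0^\infty f(\eta)\,d\eta=\int m\,d\mu\ls\alpha$. Since
$\int_0^\infty(y-n\eta)_+\,d\eta=y_+^2/(2n)$ for $n>0$, we have the implication
\begin{equation}\label{eq:layer}
y\ls f(\eta)+n\eta\ \text{ for all }\eta>0\quad\Longrightarrow\quad
y\ls\sqrt{2n\alpha}.
\end{equation}

Fix $\eta>0$ and let $V=\{x\colon m(x)\ls\eta\}$. For $x_1,\dots,x_j\in X$ put
$$
U(x_1,\dots,x_j)=\{y\in V\colon\rho(y,x_i)>R\text{ for all }i\ls j\};
$$
for $j=0$ this set is $V$.

\begin{state}\label{st:greedy}
For any $0\ls j\ls k$ and $x_1,\dots,x_j\in X$,
$$
\delta\ls f(\eta)+2\nu\eta+\sum_{i=1}^j m(x_i)+\mu(U(x_1,\dots,x_j)).
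$$
\end{state}

\begin{proof}
Give colour $i$ to the points of
$Z_i=\{y\in U(x_1,\dots,x_{i-1})\colon\rho(y,x_i)\ls r\}$, and let
$Z=Z_1\cup\dots\cup Z_j$. If $y\in V$ and $i$ is the first index with
$\rho(y,x_i)\ls R$, then $y\in Z_i\cup M(x_i)$. Hence
$$
1-\mu(Z)\ls f(\eta)+\sum_{i=1}^j m(x_i)+\mu(U(x_1,\dots,x_j)).
$$
By the triangle inequality, points of the same colour are at distance at most
$2r\ls R$, and points of different colours are at distance greater than
$R-r\gs r$. Thus an edge in $Z$ that is not medium is short if its ends have the
same colour, and long otherwise.

Start with $W=Z$. As long as $W$ contains an inner or an outer pair $\{a,b\}$,
record this pair and delete $M(a)\cup M(b)$ from $W$. This deletes $a$ and $b$
themselves, and ensures that no pair recorded later is joined to them by a medium
edge. The recorded pairs therefore form an obstruction, and the process stops
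after at most $\nu$ steps. Each step removes measure at most $2\eta$, because
$a,b\in V$. At the end the sets $Z_i\cap W$ form a $(D,s)$-structure of measure at
least $\mu(Z)-2\nu\eta$.
\end{proof}

\section{A lower bound for the measure of anticliques}

\begin{state}\label{st:anti}
For every $\eta>0$ we have
$T_{k+1}(R)\gs(\delta-\alpha-f(\eta)-(N-1)\eta)_+^k$.
\end{state}

\begin{proof}
Choose $x_1\in X$, and then $x_{j+1}\in U(x_1,\dots,x_j)$ for $j=1,\dots,k$. The
result is an $R$-anticlique. Since $x_2,x_3,\dots$ lie in $V$,
Proposition~\ref{st:greedy} shows that each of the last $k$ choices is made from a
set of measure at least $(\delta-m(x_1)-f(\eta)-(N-1)\eta)_+$. Integrate the
$k$th power of this quantity over $x_1$ and apply Jensen's inequality.
\end{proof}

\begin{thm}\label{th:main}
Let $X$ be a compact metric space with a Borel probability measure satisfying
\eqref{eq:hyp}, where $k\gs2$ and $R\gs2r$. Let $D,s$ satisfy \eqref{eq:range}, and
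suppose that $\nu=\nu_k(X)<\infty$. Then
\begin{equation}\label{eq:main}
\delta\ls\sqrt{2(k+2\nu)\alpha}+\beta^{1/k}.
\end{equation}
If moreover $T_{k+1}(r)\ls\beta$ and $T_k(r)\gs\gamma>0$, then $\beta^{1/k}$ may be
replaced by $\beta/\gamma$. For $D=2r$, $s=R-r$ both bounds hold for every $X$ with
$\nu=0$.
\end{thm}

\begin{proof}
Proposition~\ref{st:anti} and \eqref{eq:layer} give
$\delta\ls\beta^{1/k}+\alpha+\sqrt{2(N-1)\alpha}$. This proves \eqref{eq:main} if
$\alpha=0$, and \eqref{eq:main} is trivial if $2N\alpha>1$. In the remaining case
$$
\sqrt{2N\alpha}-\sqrt{2(N-1)\alpha}
=\frac{2\alpha}{\sqrt{2N\alpha}+\sqrt{2(N-1)\alpha}}\gs\alpha,
$$
and \eqref{eq:main} follows again.

Under the additional hypotheses, Fubini's theorem provides an $r$-anticlique of
order $k$ whose extensions to order $k+1$ have measure at most $\beta/\gamma$. The
union $B$ of the closed $r$-balls about its points has measure at least
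$1-\beta/\gamma$. As $R\gs2r$, the set $B$ contains no $R$-anticlique of order
$k+1$. Take a maximal $R$-anticlique $x_1,\dots,x_j$ in $B\cap V$. Then $j\ls k$ and
$U(x_1,\dots,x_j)$ is disjoint from $B$. Proposition~\ref{st:greedy} gives
$\delta-\beta/\gamma\ls f(\eta)+N\eta$, and \eqref{eq:layer} finishes the proof.
\end{proof}

\section{A lower bound for the defect}

\begin{state}\label{st:lower}
Let $X$ be the set of points of an obstruction of order $k$ and size $n\gs k+2$,
and let $0\ls\tau\ls\frac1{2(n-1)}$. There is a probability measure on $X$ for which
the medium edges have measure $2(n-1)\tau^2$, $T_{k+1}(R)=0$, and
$\delta\gs(n-1-k)\tau$.
\end{state}

\begin{proof}
Put mass $\tau$ on each $a_t$ and $b_t$ with $t\gs2$, and the remaining mass on
$a_1$. The measure of the medium edges is as stated. Among any $k+1$ points two
have the same colour, so $T_{k+1}(R)=0$.

Suppose that a $(D,s)$-structure covers a pair $\{a,b\}$ and a point $z$ of another
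pair that has the colour of $a$. Since $\rho(a,z)\ls r\ls s$, the points $a$ and $z$
lie in one cluster. If the pair is inner, $b$ lies in that cluster for the same
reason, although $\rho(a,b)>D$. If it is outer, $b$ lies there because
$\rho(a,b)\ls s$, although $\rho(b,z)>R\gs D$. Both cases are impossible. So the
completely covered pairs use disjoint sets of colours, and there are at most $k$
of them.
\end{proof}

\begin{thm}\label{th:sharp}
Let $R\gs2r$ and let $D,s$ satisfy \eqref{eq:range}. If $Y$ is a metric space with
$\nu_k(Y)=\infty$, then $\Delta_Y(\alpha,\beta)\gs1/2$ for all $\alpha>0$,
$\beta\gs0$. If $Y$ is a nonzero normed space, $k\gs3$ and $\nu=\nu_k(Y)<\infty$,
then
$$
\frac{\Phi}{20}\ls\Delta_Y(\alpha,\beta)\ls\Phi,\qquad
\Phi=\min\bigl\{1,\ \sqrt{2(k+2\nu)\alpha}+\beta^{1/k}\bigr\}.
$$
\end{thm}

\begin{proof}
For the first claim take $\tau=\frac1{2(n-1)}$ in Proposition~\ref{st:lower} and
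let $n\to\infty$. In the second, the upper bound is Theorem~\ref{th:main}. With
$N=k+2\nu$, it remains to prove that
\begin{equation}\label{eq:two}
\Delta_Y\gs\tfrac1{16}\min\{1,\sqrt{2N\alpha}\},\qquad
\Delta_Y\gs\tfrac14\beta^{1/k}.
\end{equation}

Let $\nu\gs2k+1$. Apply Proposition~\ref{st:lower} with $n=\nu$ and the largest
admissible $\tau$ such that $2(n-1)\tau^2\ls\alpha$. The defect is at least
$(\nu-1)\tau/2=\min\{\sqrt{(\nu-1)\alpha/8},1/4\}$. Since $2N\ls6(\nu-1)$, the
first inequality in \eqref{eq:two} follows.

Let $\nu\ls2k$, so that $2N\ls10k$. On a line in $Y$ place
$g=\lfloor(k-1)/2\rfloor\gs k/4$ copies of $\{0,r,2r,3r\}$ and one more point, at
mutual distances greater than $R$. Give mass
$\tau=\min\{\sqrt{\alpha/(6g)},1/(4g)\}$ to each point of each copy, and the rest to
the extra point. The medium edges have measure at most $6g\tau^2\ls\alpha$, and
every $r$-anticlique has order at most $2g+1\ls k$. A completely covered copy would
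lie in one cluster, which is impossible as $3r>D$. So
$\delta\gs g\tau\gs\min\{\sqrt{2N\alpha/240},1/4\}$, which again suffices.

For the second inequality we modify the example in \cite{P2}. Let
$u=\beta^{1/k}/2$. Take $2k$ points of mass $u/(2k)$ and one point of mass $1-u$,
at mutual distances greater than $R$. There are no medium edges, and
$T_{k+1}(r)\ls(k+1)u^k\ls\beta$. A cluster contains at most one point, so
$\delta\gs u/2$.
\end{proof}

The conclusions drawn below do not depend on our having weakened the anticlique
hypothesis of \cite{P1}. In Proposition~\ref{st:lower} every $r$-anticlique of
order $k+1$ contains a medium edge, so $T_{k+1}(r)$ also tends to zero in the proof
of the first claim. If all pairs are outer, then $T_{k+1}(r)=0$; this is the case
for all obstructions constructed in Sections~\ref{sec:low} and~\ref{sec:dim}.

\section{The best diameter and separation}

We say that $Y$ \textit{satisfies the roundness inequality with exponent} $p\gs1$
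if, for all $y_1,y_2,y_3,y_4\in Y$,
$$
\rho(y_1,y_3)^p+\rho(y_2,y_4)^p\ls
\rho(y_1,y_2)^p+\rho(y_2,y_3)^p+\rho(y_3,y_4)^p+\rho(y_4,y_1)^p .
$$
Every metric space satisfies it with exponent $1$. Enflo \cite{Enf} proved that
$L_p=L_p(0,1)$ satisfies it with exponent $p$ for $1\ls p\ls2$. In particular,
Euclidean and Hilbert spaces satisfy it with exponent $2$.

\begin{state}\label{st:round}
Let $Y$ satisfy the roundness inequality with exponent $p$, and let
$D\gs2^{1/p}r$ and $s^p\ls R^p-r^p$. Then an obstruction has at most one inner pair
of each colour and at most one outer pair for each two colours.
\end{state}

\begin{proof}
For two inner pairs $\{a,b\}$, $\{a',b'\}$ of one colour, the quadruple
$(a,a',b,b')$ gives $2D^p<4r^p$. For two outer pairs, with $a,a'$ of one colour and
$b,b'$ of another, the quadruple $(a,a',b',b)$ gives $2R^p<2r^p+2s^p$. Both
inequalities contradict the hypotheses.
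\end{proof}

\begin{thm}\label{th:round}
Let $k\gs2$, $R\gs2r$, and let $Y$ satisfy the roundness inequality with exponent
$p$. For $D=2^{1/p}r$ and $s=(R^p-r^p)^{1/p}$,
$$
\Delta_Y(\alpha,\beta)\ls\sqrt{2k(k+2)\alpha}+\beta^{1/k}.
$$
Conversely, let $Y=L_p$, $1\ls p\ls2$, and let $D,s$ satisfy \eqref{eq:range}. If
$D<2^{1/p}r$ or $s>(R^p-r^p)^{1/p}$, then $\Delta_Y(\alpha,\beta)\gs1/2$ for all
$\alpha>0$, $\beta\gs0$.
\end{thm}

\begin{proof}
Proposition~\ref{st:round} gives $\nu_k\ls k+\binom k2$, and Theorem~\ref{th:main}
applies. For the converse it suffices, by Theorem~\ref{th:sharp}, to find
arbitrarily large obstructions.

If $D<2^{1/p}r$, let $a_t=-b_t=2^{1/p-1}r\xi_t$, where $\xi_t$ are the Rademacher
functions. The pairs have length $2^{1/p}r$ and all other distances equal $r$, so
we may use one colour. If $s^p>R^p-r^p$, take disjointly supported unit vectors
$e_0,e_1,\dots$ and let $a_t=2^{-1/p}re_t$, $b_t=a_t+se_0$ for $t\gs1$. Give one
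colour to all $a_t$ and another to all $b_t$. Distances within a colour equal $r$,
the pairs have length $s>R-r$, and $\|a_t-b_q\|^p=r^p+s^p>R^p$ for $t\ne q$.
\end{proof}

The case $p=1$ shows that $D=2r$ and $s=R-r$ are the best values valid for all
compact metric spaces. Note also that $\sqrt{2k(k+2)}<2k+1$, so the bound in
Theorem~\ref{th:round} never exceeds \eqref{eq:old}.

\section{Upper bounds for obstructions in Hilbert space}

In this section and the next, $Y=\ell_2$. We rescale so that $r=1$, assume
$\sqrt2\ls D\ls2$, and define $\kappa$ by
$$
R^2=s^2+2\kappa s+1 .
$$
By Theorem~\ref{th:round}, only $\kappa\gs0$ is of interest. Constants implied by
$O$, $\lesssim$, $\asymp$ depend only on $R$ and $s$.

Fix an obstruction of order $k$. By Proposition~\ref{st:round} it has at most $k$
inner pairs, and its outer pairs are the edges of a simple graph $G$ on the set of
colours. We must estimate the number $e(G)$ of these edges.

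Consider any $n$ outer pairs $\{a_t,b_t\}$ in which all $a_t$ have the same colour.
Put
$$
u_t=b_t-a_t,\qquad v_t=a_t-\frac1n\sum_q a_q,\qquad
\sigma^2=\frac1n\sum_t|v_t|^2 .
$$
Averaging $|a_t-a_q|^2$ and $|b_t-a_q|^2$ over $q$, we obtain for every $t$
\begin{equation}\label{eq:star}
|v_t|^2+\sigma^2\ls1,\qquad |u_t+v_t|^2+\sigma^2\gs(1-1/n)R^2 .
\end{equation}
Averaging the first inequality over $t$ gives $\sigma^2\ls1/2$, as in the usual
proof of Jung's theorem. The second, for an index with $|v_t|\ls\sigma$, then gives
\begin{equation}\label{eq:sigma}
(1-1/n)R^2\ls(s+\sigma)^2+\sigma^2\ls s^2+\sqrt2\,s+2\sigma^2 .
\end{equation}

\begin{state}\label{st:lin}
If $\kappa>1/\sqrt2$, then $e(G)=O(k)$.
\end{state}

\begin{proof}
By \eqref{eq:sigma}, all degrees of $G$ are at most $R^2/((2\kappa-\sqrt2)s)$.
\end{proof}

At the boundary value we use Gaussian concentration \cite[Theorem 5.6]{BLM}: if
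$g$ is a standard Gaussian vector and $F$ is $\ell$-Lipschitz, then
$\mathbb P(F(g)\ls\mathbb EF(g)-a)\ls\exp(-a^2/(2\ell^2))$ for $a>0$.

\begin{state}\label{st:crit}
If $\kappa=1/\sqrt2$, then $e(G)=O(k\log k)$.
\end{state}

\begin{proof}
We may assume that $n_0=e(G)/k$ is large. Repeatedly deleting vertices of degree
less than $n_0$ leaves a nonempty subgraph of minimum degree at least $n_0$. Let $S$
be the set of points of the corresponding outer pairs, and let $g$ be a standard
Gaussian vector in the span of $S$. We show that a given colour is unlikely to
contain a point maximizing $\ip g\cdot$ on $S$.

Let $a_1,\dots,a_n$ be all points of that colour in $S$, so $n\gs n_0$. Now
$R^2=(s+1/\sqrt2)^2+1/2$, and \eqref{eq:sigma} gives $2\sigma^2\gs1-R^2/n$. Hence
\eqref{eq:star} implies, for every $t$,
$$
|v_t|^2\ls\frac12+\frac{R^2}{2n},\qquad
|u_t+v_t|^2\gs\Bigl(s+\frac1{\sqrt2}\Bigr)^2-\frac{R^2}n .
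$$
Since $|u_t|\ls s$, it follows that $|v_t|=1/\sqrt2+O(1/n)$ and
$\ip{u_t}{v_t}\gs s/\sqrt2-O(1/n)$. Expanding the square, we find that
$z_t=u_t-\sqrt2\,s\,v_t$ satisfies $|z_t|^2=O(1/n)$.

From $|v_t-v_q|\ls1$ we get $\ip{v_t}{v_q}\gs-O(1/n)$. Each row of the Gram matrix
of the $v_t$ sums to zero, so the absolute values in each row sum to $O(1)$. This
symmetric matrix therefore has norm $O(1)$, that is,
$\sum_t\ip x{v_t}^2=O(|x|^2)$ for all $x$. By the Cauchy--Schwarz inequality,
$$
F(x)=\frac1n\sum_t\ip x{v_t}_+
$$
has Lipschitz constant $O(n^{-1/2})$. Also
$\mathbb EF(g)=1/(2\sqrt\pi)+O(1/n)>1/4$. Apply Gaussian concentration to $F$ and
to the $n$ functions $\ip\cdot{z_t}$. For some $c=c(R)>0$, with probability at
least $1-e^{-cn}$ we have
$$
F(g)>1/8,\qquad \ip g{z_t}>-s/8\quad\text{for all }t.
$$
On this event choose $t$ maximizing $\ip g{a_t}$. Then $\ip g{v_t}\gs F(g)>1/8$, so
$\ip g{u_t}>0$. Thus $\ip g{b_t}>\ip g{a_q}$ for every $q$, and our colour contains
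no maximizing point.

Some colour always contains one. Hence $1\ls ke^{-cn_0}$, and $n_0=O(\log k)$.
\end{proof}

\begin{state}\label{st:kst}
If $\kappa>1/2$, then $e(G)=O(k^{2-\theta})$ for some $\theta=\theta(R,s)>0$.
\end{state}

\begin{proof}
Suppose that $G$ contains $K_{n,n}$. Write the corresponding pairs as
$\{a_{ij},b_{ij}\}$, $1\ls i,j\ls n$, where the colour of $a_{ij}$ is determined by
$i$ and that of $b_{ij}$ by $j$. Equip arrays of vectors with the Hilbert norm
$\|x\|^2=n^{-2}\sum_{i,j}|x_{ij}|^2$. Let $P$ and $Q$ denote averaging over $j$ and
over $i$, respectively. They are commuting orthogonal projections. Put
$$
u=b-a,\qquad v=a-Pa,\qquad w=b-Qb .
$$
Averaging \eqref{eq:star} over the colours on each side gives
$\|v\|^2,\|w\|^2\ls1/2$, and shows that both $\|u+v\|^2+\|v\|^2$ and
$\|u-w\|^2+\|w\|^2$ are at least $(1-1/n)R^2$. Taking their mean, we get
$$
(1-1/n)R^2\ls s^2+1+\ip u{v-w}.
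$$
Let $\Pi=(I-P)(I-Q)$, also an orthogonal projection. We have $v=\Pi a+Qv$ and
$w=\Pi b+Pw$, so $v-w=-\Pi u+Qv-Pw$. The arrays $Qv$ and $Pw$ are orthogonal,
because $Pv=0$. Consequently
$$
\ip u{v-w}\ls\|u\|\,\|Qv-Pw\|\ls s\sqrt{\|v\|^2+\|w\|^2}\ls s,
$$
and $n\ls R^2/((2\kappa-1)s)$. It remains to apply the
K\H{o}v\'ari--S\'os--Tur\'an theorem \cite{KST}: for fixed $n$, a graph on $k$
vertices without $K_{n,n}$ has $O(k^{2-1/n})$ edges.
\end{proof}

\section{Lower bounds for obstructions in Hilbert space}\label{sec:low}

Let $1\ls h\ls\sqrt2$ and $0\ls\eta<1$. By an \textit{$(h,\eta)$-graph} we mean a
finite graph on points $c_i\in\ell_2$ whose distances $d_{ij}=|c_i-c_j|$ satisfy
three conditions: $d_{ij}=1$ on edges; $d_{ij}^2\gs1-\eta$ for all $i\ne j$; and
$h^2-2\eta\ls d_{ij}^2\ls h^2$ whenever $i\ne j$ have a common neighbour.

Given $\lambda>0$, put $B=1/h$ and $A=\lambda+B$. For every ordered edge $(i,j)$
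give colour $i$ to the point
$$
x_{ij}=Ac_i+Bc_j .
$$

\begin{state}\label{st:constr}
Points of the same colour are at distance at most $1$, and
$|x_{ij}-x_{ji}|=\lambda$. All other squared distances are at least
$\lambda^2+h\lambda+1-2\eta(A+B)^2$.
\end{state}

\begin{proof}
The first two claims are immediate. For $i\ne l$ and $(l,q)\ne(j,i)$ use the identity
$$
|x_{ij}-x_{lq}|^2=A^2d_{il}^2+B^2d_{jq}^2+AB(d_{iq}^2+d_{jl}^2-2).
$$
First let $\eta=0$. There are three cases.
\begin{enumerate}
\item If $q=i$ or $j=l$, the right side is $(A-B)^2+ABh^2=\lambda^2+h\lambda+1$.
\item If $j=q$, it is $A^2h^2=(h\lambda+1)^2\gs\lambda^2+h\lambda+1$.
\item If all four indices differ, it is at least
$A^2+B^2=\lambda^2+2\lambda/h+2/h^2\gs\lambda^2+h\lambda+1$.
\end{enumerate}
For $\eta>0$, each of the four squared distances is at most $2\eta$ below the value
just used, and their coefficients sum to $(A+B)^2$.
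\end{proof}

Take $\lambda=s$. If $h>2\kappa$, then $\kappa<1$, that is, $s>R-1$. Hence, when
$\eta$ is small enough in terms of $h,R,s$, the edges of any $(h,\eta)$-graph give
an obstruction made of outer pairs, with one colour for each vertex.

\begin{state}\label{st:ex}
For all sufficiently large $k$ the following hold.
\begin{enumerate}
\item If $0\ls\kappa\ls1/2$, then $\nu_k\gs\lfloor k/2\rfloor^2$.
\item If $0\ls\kappa<1/\sqrt2$, then $\nu_k\gtrsim k^{1+\theta}$ for some
$\theta=\theta(R,s)>0$.
\item If $\kappa=1/\sqrt2$, then $\nu_k\gs\frac k4\lfloor\log_4k\rfloor$.
\end{enumerate}
\end{state}

\begin{proof}
1. Let $n=\lfloor k/2\rfloor\gs2$. In two orthogonal subspaces take regular simplices
with $n$ vertices, centre $0$ and circumradius $1/\sqrt2$. Their side is
$h=\sqrt{n/(n-1)}\in(1,\sqrt2]$, so $h>2\kappa$. The complete bipartite graph between
them is an $(h,0)$-graph with $n^2$ edges.

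2. Take $h=\sqrt2$, a sufficiently small $\eta>0$, and an integer $K\gs4^{1/\eta}$.
Let $w=\lfloor K^{-1}\log_2k\rfloor\gs1$ and $C=\binom{Kw}w$. Let $H$ be the Hamming
distance on $\{0,1\}^{Kw}$. Given $c,c'$ with $H(c,c')=w$, say that a third point
$z$ \textit{spoils} $\{c,c'\}$ if
$$
H(z,c)<(1-\eta)w,\qquad\text{or}\qquad H(z,c)=w\ \text{ and }\ H(z,c')<(2-2\eta)w,
$$
or if one of these holds with $c$ and $c'$ exchanged. Since
$\binom{Kw}{i-1}\ls\frac12\binom{Kw}i$ for $1\ls i\ls w$, at most $2^{1-\eta w}C$
points satisfy the first condition. The second requires a $w$-element set of
coordinates to meet a given one in more than $\eta w$ elements. By the union bound,
it holds for at most $2^wK^{-\eta w}C\ls2^{-w}C$ points. So at most
$6\cdot2^{-\eta w}C$ points spoil a given pair.

Let $\Lambda=2^{\eta w}/12$. Select the points of the cube independently with
probability $\Lambda/C\ls1$. Join two selected points at Hamming distance $w$ if no
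selected point spoils them. Conditionally on the selection of both, this happens
with probability at least $1/2$. The expected number of edges is thus at least
$\frac142^{Kw}C(\Lambda/C)^2$, which is $\Lambda/4$ times the expected number of
vertices. Some outcome therefore has $v$ vertices, $1\ls v\ls2^{Kw}\ls k$, and at
least $\Lambda v/4$ edges. After deleting isolated vertices and scaling by
$w^{-1/2}$, it is a $(\sqrt2,\eta)$-graph. By \eqref{eq:copies},
$\nu_k\gs k\Lambda/8\gtrsim k^{1+\eta/K}$.

3. Let $n=\lfloor\log_4k\rfloor\gs1$. The points of $\{0,1\}^{2n-1}$ with coordinate
sum $n-1$ or $n$, joined when they differ in one coordinate, form an $n$-regular
$(\sqrt2,0)$-graph on $v\ls k$ vertices. Choose $\lambda>s$ with
$\lambda^2-s^2<\lambda^2/(2n-1)$ and form the points $x_{ij}$. Their coordinate sums
take two values, which differ by $\lambda$. So they lie in two parallel hyperplanes
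at distance $\lambda/\sqrt{2n-1}$. Each colour lies in one hyperplane, and each pair
$\{x_{ij},x_{ji}\}$ meets both.

Translate one hyperplane orthogonally towards the other until all squared distances
between them have decreased by $\lambda^2-s^2$. Distances within a colour are
unchanged, and the pairs now have length $s>R-1$. By Proposition~\ref{st:constr},
all other squared distances are at least $s^2+\sqrt2\,\lambda+1>R^2$. Hence
$\nu_v\gs nv/2$, and \eqref{eq:copies} applies.
\end{proof}

Combining Propositions~\ref{st:round}--\ref{st:kst} and~\ref{st:ex} with
Theorem~\ref{th:sharp}, and restoring the scale, we obtain the following.

\begin{thm}\label{th:hilbert}
Let $k\gs3$, $R\gs2r$, $\sqrt2\,r\ls D\ls2r$ and $R-r\ls s\ls\sqrt{R^2-r^2}$. Put
$\kappa=(R^2-s^2-r^2)/(2rs)$. Then
$$
\Delta_{\ell_2}(\alpha,\beta)\asymp\min\bigl\{1,\ \sqrt{N\alpha}+\beta^{1/k}\bigr\},
$$
where $N=k+2\nu_k(\ell_2)$ satisfies
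$$
\begin{array}{ll}
N\asymp k, & \kappa>1/\sqrt2,\\[2pt]
N\asymp k\log k, & \kappa=1/\sqrt2,\\[2pt]
k^{1+\theta}\lesssim N\lesssim k^{2-\theta},\quad & 1/2<\kappa<1/\sqrt2,\\[2pt]
N\asymp k^2, & 0\ls\kappa\ls1/2 .
\end{array}
$$
The number $\theta>0$ and the implied constants depend only on $R/r$ and $s/r$.
\end{thm}

For $R=3r$, the values $\kappa=1/\sqrt2$, $1/2$, $0$ correspond to
$$
\frac sr=\frac{\sqrt{34}-\sqrt2}2\approx2.208,\qquad
\frac sr=\frac{\sqrt{33}-1}2\approx2.372,\qquad
\frac sr=2\sqrt2\approx2.828 .
$$
The last line of the theorem shows that the order $k\sqrt\alpha$ in
Theorem~\ref{th:round} cannot be lowered for $p=2$. We have not determined the order
of $N$ in the third range.

\section{The case of finite dimension}\label{sec:dim}

The examples in Theorem~\ref{th:round} have unbounded dimension. In a fixed
Euclidean space both $D$ and $s$ can approach the ends of the medium interval. We
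give the rate for the interval used in \cite{P1}.

\begin{thm}\label{th:dim}
Let $k\gs3$, $R=3r$, $D=(1+\eps)r$ and $s=(3-\eps)r$, where $0<\eps<1$. For the
Euclidean space $\mathbb R^d$, $d\gs1$,
$$
\Delta_{\mathbb R^d}(\alpha,\beta)\asymp
\min\bigl\{1,\ \eps^{-(d-1)/4}\sqrt{k\alpha}+\beta^{1/k}\bigr\},
$$
with implied constants depending only on $d$.
\end{thm}

\begin{proof}
Take $r=1$ and put $J=\eps^{-(d-1)/2}$. By Theorem~\ref{th:sharp} it suffices to show
that $\nu_k\asymp kJ$.

In a ball of diameter $1$ in a hyperplane choose $\gtrsim J$ points $a_t$ at mutual
distances at least $3\sqrt\eps$. Let $b_t=a_t+se$, where $e$ is a unit normal. For
$t\ne q$ we have $|a_t-b_q|^2\gs(3-\eps)^2+9\eps>9$. This is an obstruction with two
colours, and \eqref{eq:copies} gives $\nu_k\gtrsim kJ$.

Conversely, we show that each colour of an obstruction occurs in $O(J)$ pairs. Write
$u_t=b_t-a_t$. For two inner pairs of this colour,
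$|u_t+u_q|\ls|b_t-a_q|+|b_q-a_t|\ls2$. If $\varphi$ is the angle between $u_t$ and
$u_q$, then $|u_t+u_q|\gs(|u_t|+|u_q|)\cos(\varphi/2)$. Therefore
$$
1-\varphi^2/8\ls\cos(\varphi/2)\ls(1+\eps)^{-1}\ls1-\eps/2 .
$$
The directions of these pairs are thus $2\sqrt\eps$-separated on the unit sphere, so
there are $O(J)$ of them.

Now consider the outer pairs, written so that $a_t$ has the given colour. All their
points lie in a ball of radius $4$. Split them into $O(1)$ groups, in each of which
both $\{a_t\}$ and $\{b_t\}$ have diameter at most $1/10$. Fix a group and one of its
vectors $u_0$; note that $|u_0|>2$. For two pairs $t\ne q$ in the group, let $x$ be
the difference of their midpoints and let $\bar u=(u_t+u_q)/2$. The vectors
$\bar u\pm x$ are $b_q-a_t$ and $b_t-a_q$, both longer than $3$. Hence
$$
|x|^2>2|\ip x{\bar u}|+9-s^2\gs2|\ip x{\bar u}|+5\eps .
$$
Since $|x|\ls1/10$ and $|\bar u-u_0|\ls1/5$, we get
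$|\ip x{u_0}|\ls|x|^2/2+|x|/5\ls|x|/4$. So the component of $x$ along $u_0$ has length
at most $|x|/8$, and its orthogonal component has length at least $\sqrt\eps$. The
midpoints therefore project to distinct $\sqrt\eps$-separated points in a subset of
$u_0^\perp$ of diameter at most $1/10$. The group contains $O(J)$ pairs, as required.
\end{proof}

\end{document}
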